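# Restricted Eigenvalue Properties from Marginal Conditions: Gaussian Designs with Dependent Rows and Heavy-Tailed Designs with Independent Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Lasso and basis pursuit rest on the restricted eigenvalue (RE) condition. Raskutti, Wainwright and Yu proved that a design with i.i.d. Gaussian rows inherits the RE condition of order $k$ from its population covariance once $n\gtrsim k\log p$. They asked what happens when the rows are dependent.

We answer this question for every centered Gaussian matrix, and more generally for matrices that are linear in independent sub-Gaussian innovations. The dependence enters only through $\tau^2$, the largest eigenvalue of the covariance matrix of a single column. If the row-averaged covariance satisfies the RE condition with fixed parameters, then $n\gtrsim\tau^2k\log p\,\log n$ rows suffice. This order is optimal when $p\ge k^2$ and both $p$ and $\tau$ are polynomial in $k$. The second logarithm is needed even for identity covariance and white-noise columns.

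As an application, we consider i.i.d. rows whose entries have bounded $q$-th moments, $q>2$, with no assumption on their joint law beyond the population RE condition. For $p\ge k^{1+\eta}$ with fixed $\eta>0$, the worst-case sample size has exact order $k^{q/(q-2)}\min\{(p/k)^{1/(q-1)},p^{1/q}\}$.

**Keywords:** Lasso, dependent designs, time series, chaos processes, mutual information, heavy tails

## 1. Introduction

In a sparse regression problem with $n$ observations and $p$ covariates, the design is usually observed rather than chosen. The theory of $\ell_1$-methods therefore needs to say which random designs satisfy its hypotheses. The central hypothesis is the restricted eigenvalue condition of Bickel et al. (2009).

Raskutti et al. (2010) gave a clean answer for i.i.d. $\mathcal N(0,\Sigma)$ rows. For every $\Sigma$, with high probability,

$$\frac{\|Xv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\max_j\sqrt{\Sigma_{jj}}\;\sqrt{\frac{\log p}{n}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^p.\tag{1}$$

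The error term in (1) is *marginal*: it is computed from one covariate at a time. Two limitations are pointed out in their paper. First, the rows must be independent, which excludes time series. Second, the entrywise argument of van de Geer and Bühlmann (2009) covers more distributions, but requires order $k^2$ samples for sparsity $k$.

This paper determines what marginal information guarantees in both directions. Our main result is an analogue of (1) for an arbitrary centered Gaussian matrix. It assumes no stationarity, mixing or separable covariance. The variance of a covariate is replaced by the largest eigenvalue of that covariate's own $n\times n$ covariance matrix, and $\log p$ is replaced by $\log p\,\log n$. Both changes are necessary. In particular, the scaling $k\log p$ is false for dependent rows, even when $\Sigma=I$ and every column is a standard Gaussian vector.

The inequality extends to sub-Gaussian innovations and, by symmetrization, to independent bounded rows. From there we obtain the exact order of the sample size for i.i.d. rows under marginal moment conditions, provided $p$ exceeds $k$ by a fixed power.

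Section 2 defines the conditions and the class of designs. Section 3 states the results, relates them to earlier work and gives examples. Sections 4 to 6 contain the proofs, and the Appendix lists the standard facts that they use.

## 2. Background

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put

$$L_p=\log(2p),\qquad L_n=\log(en).$$

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1 The Restricted Eigenvalue Condition

For $S\subset\{1,\dots,p\}$ and $\alpha\ge1$, let $\mathcal C(S;\alpha)=\{v:\|v_{S^c}\|_1\le\alpha\|v_S\|_1\}$. A positive semidefinite matrix $\Gamma$ satisfies $\mathrm{RE}(k,\alpha,\gamma)$ if

$$v^T\Gamma v\ge\gamma^2\|v\|_2^2\qquad\text{for all }v\in\mathcal C(S;\alpha)\text{ and all }|S|=k.$$

Every such $v$ obeys

$$\|v\|_1\le(1+\alpha)\sqrt k\,\|v\|_2.\tag{2}$$

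If $\widehat\Sigma=X^TX/n$ satisfies the condition with $\alpha=1$, then basis pursuit recovers every $k$-sparse vector. With $\alpha=3$, normalized columns and Gaussian noise, the Lasso has $\ell_2$-error of order $\sqrt{k\log p/n}$ (Bickel et al., 2009).

### 2.2 Linear Designs

Let $K\ge1$. A random vector $\xi\in\mathbb R^N$ is *$K$-regular* if $\mathbb E\,\xi\xi^T=I$ and

$$\mathbb E\exp\left(\frac{(\|M\xi\|_2-\|M\|_F)^2}{K^2\|M\|_{\rm op}^2}\right)\le2\qquad\text{for every nonzero matrix }M\text{ with }N\text{ columns}.\tag{3}$$

Vectors of independent standardized sub-Gaussian variables are regular (Fact 1). For Gaussians and random signs, $K$ is universal.

A *linear design* is a random $n\times p$ matrix $X$ whose $j$-th column is $A_j\xi$, where $\xi$ is $K$-regular and $A_1,\dots,A_p\in\mathbb R^{n\times N}$ are deterministic. Every centered Gaussian matrix is a linear design. Define

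$$\Sigma=\frac1n\mathbb E[X^TX],\qquad\tau_j=\|A_j\|_{\rm op},\qquad\tau=\max_j\tau_j.$$

Thus $\tau_j^2$ is the largest eigenvalue of the second moment matrix of column $j$. For centered i.i.d. rows, $\tau_j^2=\Sigma_{jj}$.

## 3. Main Results and Their Consequences

### 3.1 Statement of Main Results

**Theorem 1** *Let $X$ be a linear design, and let $\varepsilon\in(0,1]$ and $u>0$. With probability at least $1-e^{-u}$, for all $v\in\mathbb R^p$,*

$$\left|\frac{\|Xv\|_2}{\sqrt n}-\|\Sigma^{1/2}v\|_2\right|\le\varepsilon\|\Sigma^{1/2}v\|_2+\frac{CK^2}{\varepsilon}\sqrt{\frac{L_pL_n+u}{n}}\;\sum_{j=1}^p\tau_j|v_j|.\tag{4}$$

The matrix $\Sigma$ may be singular or have arbitrarily large eigenvalues. The number $N$ of innovations plays no role.

**Corollary 1 (RE property)** *Suppose that $X$ is a linear design, that $\Sigma$ satisfies $\mathrm{RE}(k,\alpha,\gamma)$, and that*

$$n\ge CK^4\,\frac{\tau^2(1+\alpha)^2}{\gamma^2}\,k\,(L_pL_n+u).\tag{5}$$

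*Then $\widehat\Sigma$ satisfies $\mathrm{RE}(k,\alpha,\gamma/4)$ with probability at least $1-e^{-u}$.*

**Proof** Take $\varepsilon=1/2$ in (4). By (2) and (5), the last term is at most $\gamma\|v\|_2/4$ on each cone. ∎

**Corollary 2 (Independent bounded rows)** *Suppose that $X$ has independent rows and $|X_{ij}|\le b$. Let $\Sigma=\mathbb E[X^TX]/n$. With probability at least $1-2e^{-u}$,*

$$\frac{\|Xv\|_2}{\sqrt n}\ge\frac13\|\Sigma^{1/2}v\|_2-Cb\sqrt{\frac{L_pL_n+u}{n}}\,\|v\|_1\qquad\text{for all }v.$$

**Proof** Let $X'$ be an independent copy of $X$, and let $\xi_i,\xi_i'$ be independent random signs. Define $Y$ by its rows

$$Y_i=\tfrac12(\xi_i+\xi_i')X_i+\tfrac12(\xi_i-\xi_i')X_i',$$

and define $Y'$ by interchanging $X$ and $X'$. Up to row signs, $(Y,Y')$ arises from $(X,X')$ by swapping a random set of rows. Hence the processes $(\|Yv\|_2,\|Y'v\|_2)_v$ and $(\|Xv\|_2,\|X'v\|_2)_v$ have the same law.

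Given $(X,X')$, the matrix $Y$ is a linear design with $\tau\le b$. The conditional mean of $\|Yv\|_2^2$ is $(\|Yv\|_2^2+\|Y'v\|_2^2)/2$. Theorem 1 with $\varepsilon=1/2$ therefore shows that, with probability at least $1-e^{-u}$,

$$\|Xv\|_2\ge\tfrac13\|X'v\|_2-Cb\sqrt{L_pL_n+u}\,\|v\|_1\qquad\text{for all }v.\tag{6}$$

Fix $v$ with $m^2=\mathbb E\|X'v\|_2^2>0$. Then

$$\mathbb E(\|X'v\|_2-m)^2\le\operatorname{Var}(\|X'v\|_2^2)/m^2\le b^2\|v\|_1^2,$$

so $\|X'v\|_2\ge m-2b\|v\|_1$ with probability at least $3/4$. If $X$ violates the claim with a sufficiently enlarged constant, then (6) fails with conditional probability at least $3/4$. The claim therefore fails with probability at most $\frac43e^{-u}$. ∎

The next result shows that the factors in (5) are needed.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. Let $\mathcal F$ be the event that $\|Xv\|_2\le\varepsilon\sqrt n\|v\|_2$ for some nonzero $k$-sparse $v$.*

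*(a) There are $c_\varepsilon,k_\varepsilon>0$ with the following property. Let $k\ge k_\varepsilon$ be a power of two, let $p\ge k^2$, let $m\ge1$ be an integer, and let $n$ be a multiple of $mk$ with $n\le c_\varepsilon mk\log^2k$. Then there is a centered Gaussian design with $\Sigma=I$ and $\tau^2=m$ for which $\mathbb P[\mathcal F]\ge3/4$. When $m=1$, every column has law $\mathcal N(0,I_n)$.*

*(b) Let $T$ be any $n\times n$ covariance matrix with trace $n$ and $\|T\|_{\rm op}\le n/2$, and let $k=\lceil n/\|T\|_{\rm op}\rceil$. Then there is a centered Gaussian design with all columns $\mathcal N(0,T)$ and $\Sigma\succeq I/2$ for which $\mathbb P[\mathcal F]\ge1-\exp(-\varepsilon\lfloor p/k\rfloor/6)$.*

Our last result concerns marginal moments. For $q>2$, put

$$N_q(k,p)=k^{q/(q-2)}\,\min\left\{(p/k)^{1/(q-1)},\;p^{1/q}\right\}.$$

**Theorem 3** *Fix $q>2$. Let the rows of $X$ be i.i.d. copies of $Z\in\mathbb R^p$, and let $\Sigma=\mathbb E\,ZZ^T$.*

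*(a) Suppose that $\mathbb E|Z_j|^q\le B^q$ for all $j$, that $\Sigma$ satisfies $\mathrm{RE}(k,\alpha,\gamma)$, and that $p\ge k^{1+\eta}$ with $\eta>0$. For each $\delta\in(0,1)$ there is a constant $C_0=C_0(q,\eta,\alpha,B/\gamma,\delta)$ such that, if $n\ge C_0N_q(k,p)$, then $\widehat\Sigma$ satisfies $\mathrm{RE}(k,\alpha,\gamma/4)$ with probability at least $1-\delta$.*

*(b) For each $\varepsilon\in(0,1)$ there is $c_0=c_0(q,\varepsilon)>0$ with the following property. If $p\ge2k$ and $n\le c_0N_q(k,p)$, then there is a centered $Z$ with $\Sigma=I$ and $\mathbb E|Z_j|^q\le(1+\sqrt q)^q$ such that, with probability at least $1/2$, some nonzero $v\in\mathcal C(\{1,\dots,k\};1)$ has $\|Xv\|_2\le\varepsilon\sqrt n\|v\|_2$.*

**Remarks:**

(a) If $p\ge k^2$ and both $p$ and $\tau\ge1$ are bounded by a fixed power of $k$, then (5) and Theorem 2(a) match at order $\tau^2k\log^2k$. We make no optimality claim for (5) outside this range.

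(b) The bound (4) is two-sided. For $\Sigma=I$ it gives the restricted isometry property, with any fixed distortion, at the same order of sample size.

(c) For any fixed matrix $U$, the product $XU$ is again a linear design. Theorem 1 therefore applies equally to sparsity in an arbitrary finite dictionary.

### 3.2 Comparison to Related Work

For i.i.d. rows, (1) was extended to sub-Gaussian vectors and to bounded entries by Rudelson and Zhou (2013), with additional logarithms in the bounded case. Oliveira (2016) and Lecué and Mendelson (2017) allow heavy tails under moment equivalence or small-ball conditions. Those conditions concern linear combinations of the covariates, whereas the tail assumption in Theorem 3 concerns single coordinates. The use of spiky columns to defeat $\ell_1$-methods, which is one ingredient of Theorem 3(b), is due to Lecué and Mendelson.

For time series, one common approach bounds $\widehat\Sigma-\Sigma$ entrywise, as in Kock and Callot (2015), and needs at least $k^2$ samples. Basu and Michailidis (2015) obtain linear scaling in $k$ for stationary Gaussian processes. Their constants involve extreme eigenvalues of the *joint* spectral density of groups of covariates. These can grow with $k$ even when every covariate is white noise.

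The closest general tool is the bound on suprema of chaos processes by Krahmer et al. (2014). Combined with Maurey's covering argument and Dudley's integral, it leads to bounds of the type (4) with four logarithms instead of two. The loss comes from adding the contributions of all scales of a chain. Our proof adds their squares.

For sampled bounded orthonormal systems, Bourgain (2014) and Haviv and Regev (2016) reduced this loss by approximating each level set only to relative accuracy. Burstein et al. (2026) reached two logarithms in that setting by an entropic descent, and Błasiok et al. (2019) had proved a lower bound for Walsh matrices. These problems correspond to diagonal matrices $A_j$, so that the arguments can work one row at a time. For dependent rows the $A_j$ have no common basis.

We borrow the ideas of relative approximation and of entropy as a potential, and implement them through singular subspaces and a random code. Square summation over scales is also familiar from Talagrand's (2014) ellipsoid theorem. Our change of measure follows Russo and Zou (2016). The lower bound in Theorem 2(a) is a second moment argument in the spirit of Błasiok et al., with quadratic forms in place of subspaces.

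### 3.3 Some Illustrative Examples

**Example 1 (Short memory, any number of lags)** Let the covariates be centered and jointly Gaussian. Suppose that each one is stationary, with spectral density bounded by a constant. Then $\tau=O(1)$. A lagged covariate has the same spectral density, so the design may contain arbitrarily many lags of each series. Under the population RE condition, $n\gtrsim k\log p\,\log n$ suffices, whatever the cross-spectra are.

**Example 2 (Long memory)** Suppose instead that each covariate has autocovariance $(1+|h|)^{-\beta}$ with $0<\beta<1$. Row sums of the covariance matrix show that $\tau^2\asymp n^{1-\beta}$. Condition (5) becomes $n^\beta\gtrsim k\log p\,\log n$. Theorem 2(b) shows that the exponent in $n\approx k^{1/\beta}$ cannot be improved from this marginal information.

**Example 3 (Structured random matrices)** Random Toeplitz and partial circulant matrices generated by independent signs are linear designs with $\Sigma=I$ and $\tau=1$. So is any matrix whose columns are $O_j\xi$, where the $O_j$ are orthogonal matrices with $\operatorname{tr}(O_i^TO_j)=0$ for $i\ne j$. All of these satisfy the RE condition with $n\gtrsim k\log p\,\log n$ rows. The construction for Theorem 2(a), with $m=1$ and $p=k^2$, is of the last type. Hence any proof of the rate $k\log p$ for a particular ensemble must use more of its structure.

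## 4. Proof of Theorem 1

### 4.1 Proof Outline

Discard zero columns and rescale the others so that $\tau_j=1$. Put $A_{p+j}=-A_j$. For $w$ in the simplex $\Delta$ of probability vectors on $\{1,\dots,2p\}$, write $A_w=\sum_aw_aA_a$.

If $\|v\|_1=1$, there is a $w\in\Delta$ with $Xv=A_w\xi$ and $\sqrt n\|\Sigma^{1/2}v\|_2=\|A_w\|_F$. By homogeneity, it suffices to show that the event

$$\mathcal E=\left\{\exists\,w\in\Delta:\ (\|A_w\xi\|_2-\|A_w\|_F)^2>\varepsilon^2\|A_w\|_F^2+\frac{C_1K^4}{\varepsilon^2}(L_pL_n+u)\right\}\tag{7}$$

has probability at most $e^{-u}$. By continuity and monotone convergence, we may restrict $w$ in (7) to an arbitrary finite subset of $\Delta$.

We condition on $\mathcal E$ and let $\mu$ be a violating point. The proof has three steps.

1. We encode the random point $\mu$ at accuracies $\eta_l=2^{-l}$ in operator norm. The information used at the different scales is paid for from a single entropy budget $L_p$.
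2. We use the code to split $\mathbb R^n$ into orthogonal subspaces. On the $l$-th subspace, $A_\mu$ has norm of order $\eta_l$ and needs to be known only to the $l$-th accuracy.
3. We bound the fluctuation on each subspace by a change of measure, and add the squares.

### 4.2 A Multiscale Code with One Entropy Budget

We write $H$ for Shannon entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Lemma 1** *Let $\mu$ be a random element of a finite subset of $\Delta$, and let $J\ge1$. There is a Markov chain $\mu=W_{J+1}\to W_J\to\dots\to W_0$ of finitely valued variables such that the matrices $B_l=\mathbb E[A_\mu\mid W_l]$ satisfy, almost surely,*

$$\|B_{l+1}-B_l\|_{\rm op}\le2\eta_l,\qquad\|A_\mu-B_l\|_{\rm op}\le4\eta_l\qquad(0\le l\le J),\tag{8}$$

*and such that*

$$\sum_{l=0}^J\eta_l^2\,I(\mu;W_l)\le CL_pL_n.\tag{9}$$

**Proof** *Sampling.* Fix $w\in\Delta$ and draw $a_1,\dots,a_m$ independently from $w$. Let $r=2L_n$. Each $A_a$ has rank at most $n$, so its Schatten $r$-norm is at most $n^{1/r}\le\sqrt e$. Symmetrization and Fact 3 give

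$$\mathbb E\Big\|\frac1m\sum_{t=1}^mA_{a_t}-A_w\Big\|_{\rm op}^2\le\frac{4(r-1)e}{m}\le\frac{22L_n}{m}.$$

Take $m=m_l=\lceil44L_n4^l\rceil$. The event $G$ that this norm is at most $\eta_l$ has probability at least $1/2$. Let $Q_l(w)$ be the law of the sample conditioned on $G$.

For any $w'$ whose support contains that of $w$, we claim that

$$\mathrm{KL}\big(Q_l(w)\,\|\,w'^{\otimes m_l}\big)\le2m_l\,\mathrm{KL}(w\|w')+3.\tag{10}$$

Let $\Lambda$ be the log-likelihood ratio of $w^{\otimes m_l}$ to $w'^{\otimes m_l}$. Under $w^{\otimes m_l}$, we have $\mathbb E\Lambda_-\le\mathbb Ee^{-\Lambda}\le1$. The left side of (10) is at most $\log2+2\mathbb E\Lambda_+\le\log2+2(\mathbb E\Lambda+1)$, which proves the claim.

*The chain.* Write $w_l=\mathbb E[\mu\mid W_l]$. For $l=J,\dots,0$ in turn, draw $W_l$ from $Q_l(w_{l+1})$. Thus each level samples from the posterior mean at the next finer level. By the Markov property, $w_l=\mathbb E[w_{l+1}\mid W_l]$.

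Let $\widehat B_l$ be the average of the matrices indexed by the sample $W_l$. By construction, $\|\widehat B_l-B_{l+1}\|_{\rm op}\le\eta_l$. Taking conditional expectations given $W_l$ yields $\|\widehat B_l-B_l\|_{\rm op}\le\eta_l$. The first bound in (8) follows, and the second is its geometric sum.

*Information.* Let $W_{-1}$ be constant, and put

$$I_l=I(W_{l+1};W_l),\qquad h_l=\mathbb E\,H(w_l)\in[0,L_p].$$

Fix $l\in\{0,\dots,J\}$. Let $W'$ be the result of running two steps of the chain from $W_{l+1}$ with fresh randomness. Then $(W_{l+1},W')$ has the law of $(W_{l+1},W_{l-1})$, and $W'$ is independent of $W_l$ given $W_{l+1}$. By the chain rule and data processing,

$$I_l\le I(W_{l+1};W')+I(W_{l+1};W_l\mid W')\le I_{l-1}+I(W_{l+1};W_l\mid W').$$

Put $w'=\mathbb E[w_{l+1}\mid W']$. Mutual information is at most the average divergence from any reference law, so

$$I(W_{l+1};W_l\mid W')\le\mathbb E\,\mathrm{KL}\big(Q_l(w_{l+1})\,\|\,w'^{\otimes m_l}\big).$$

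Since $w'$ is a conditional mean of $w_{l+1}$ and has the law of $w_{l-1}$, we have $\mathbb E\,\mathrm{KL}(w_{l+1}\|w')=h_{l-1}-h_{l+1}$. Using (10),

$$I_l\le I_{l-1}+2m_l(h_{l-1}-h_{l+1})+3.$$

Multiply by $4^{-l}$ and sum over $l$. Here $I_{-1}=0$ and $4^{-l}m_l\le45L_n$. The entropy differences are nonnegative and telescope to at most $2L_p$. Hence

$$\tfrac34\sum_{l=0}^J4^{-l}I_l\le180L_nL_p+4.$$

Finally, $I(\mu;W_l)\le I_l$ by data processing. ∎

### 4.3 Splitting the Sample Space

Let $J=\max\{1,\lceil\log_4n\rceil\}$, and fix $R\ge8$. Set $F_{-1}=\{0\}$ and $F_J=\mathbb R^n$. For $0\le l<J$, let $F_l$ be spanned by $F_{l-1}$ and the left singular vectors of $B_l$ whose singular values exceed $R\eta_l$.

Let $P_l$ be the orthogonal projection onto $F_l\cap F_{l-1}^\perp$, and let $d_l$ be its rank. Then $\sum_lP_l=I_n$, and $P_l$ is a function of $(W_0,\dots,W_l)$.

**Lemma 2** *Almost surely, $\|P_lB_l\|_{\rm op}\le3R\eta_l$ for $0\le l\le J$, and*

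$$\sum_{l=0}^J\eta_l^2d_l\le1+\frac{6\|A_\mu\|_F^2}{R^2}.$$

**Proof** For $l=0$, the first claim follows from $\|B_0\|_{\rm op}\le1$. For $l\ge1$, the range of $P_l$ is orthogonal to $F_{l-1}$, so $\|P_lB_{l-1}\|_{\rm op}\le R\eta_{l-1}$. By (8), $\|P_lB_l\|_{\rm op}\le(R+2)\eta_{l-1}\le3R\eta_l$.

Let $s_i$ be the singular values of $A_\mu$. For $l<J$, Weyl's inequality and (8) give $d_l\le\#\{i:s_i>R\eta_l/2\}$. Therefore

$$\sum_{l<J}\eta_l^2d_l\le\sum_i\ \sum_{l:\,\eta_l<2s_i/R}\eta_l^2\le\frac{16}{3R^2}\sum_is_i^2.$$

The last level contributes at most $4^{-J}n\le1$. ∎

On each subspace we must also control the part of $A_\mu$ that has not been encoded. Convexity does this in one step, with no chain through the finer scales.

**Lemma 3** *Fix an orthogonal projection $P$ of rank $d$ and a number $\eta>0$. Let $\mathcal M$ be the set of matrices $A_w-A_{w'}$, with $w,w'\in\Delta$, of operator norm at most $4\eta$. There is a function $Y\ge0$ of $\xi$ with $\mathbb Ee^{Y^2}\le2$ such that*

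$$\sup_{M\in\mathcal M}\|PM\xi\|_2\le CK\big(\sqrt{L_p}+\eta\sqrt d+\eta Y\big).$$

**Proof** Assume $d\ge1$, and let $\mathcal Y$ be a $1/2$-net of the unit sphere in the range of $P$, with $|\mathcal Y|\le5^d$. The left side is at most

$$2\max_{y\in\mathcal Y}\ \sup_{M\in\mathcal M}\langle M^Ty,\xi\rangle.$$

For fixed $y$, the set $\{M^Ty:M\in\mathcal M\}$ has radius at most $4\eta$. It lies in twice the convex hull of the $2p$ vectors $A_a^Ty$, each of length at most one. Its Gaussian width is therefore at most $2\sqrt{2L_p}$.

Apply Fact 2 with $s^2=d\log5+t^2$, and take a union bound over $\mathcal Y$. The left side exceeds $CK(\sqrt{L_p}+\eta\sqrt d+\eta t)$ with probability at most $2e^{-t^2}$. After enlarging $C$, the claim holds with a variable $Y$ satisfying $\mathbb P[Y>t]\le2e^{-3t^2}$. This tail bound implies $\mathbb Ee^{Y^2}\le2$. ∎

### 4.4 Completing the Proof by a Change of Measure

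Assume $\mathbb P[\mathcal E]>0$, and put $D=\log(1/\mathbb P[\mathcal E])$. Draw $\xi$ from its law conditioned on $\mathcal E$. Let $\mu$ be the first violating point in our finite subset of $\Delta$, and run the chain of Lemma 1 for the law of this $\mu$. Write $\widetilde{\mathbb E}$ for expectation in this experiment.

Since $\xi\to\mu\to W_l\to(W_{l-1},\dots,W_0)$ is a Markov chain, we have $I(\xi;W_0,\dots,W_l)\le I(\mu;W_l)$. Consider the product of the *unconditioned* law of $\xi$ and the law of $(W_0,\dots,W_l)$. The joint law of $(\xi,W_0,\dots,W_l)$ has relative entropy at most $D+I(\mu;W_l)$ with respect to this product.

Let $Y$ be a function of $(\xi,W_0,\dots,W_l)$ such that $\mathbb Ee^{Y^2}\le2$ under the unconditioned law of $\xi$, for each fixed value of the other arguments. Fact 4 then gives

$$\widetilde{\mathbb E}\,Y^2\le D+I(\mu;W_l)+1.\tag{11}$$

We now compare $\|P_lA_\mu\xi\|_2$ with $\|P_lA_\mu\|_F$. Property (3), Lemmas 2 and 3, and (8) provide functions $Y_l,Y_l'$ of the kind just described such that

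$$\begin{aligned}
\big|\|P_lB_l\xi\|_2-\|P_lB_l\|_F\big|&\le3KR\eta_lY_l',\\
\|P_l(A_\mu-B_l)\xi\|_2&\le CK\big(\sqrt{L_p}+\eta_l\sqrt{d_l}+\eta_lY_l\big),\\
\|P_l(A_\mu-B_l)\|_F&\le4\eta_l\sqrt{d_l}.
\end{aligned}$$

By orthogonality of the projections and the triangle inequality in $\mathbb R^{J+1}$,

$$\begin{aligned}
(\|A_\mu\xi\|_2-\|A_\mu\|_F)^2&\le\sum_{l=0}^J\big(\|P_lA_\mu\xi\|_2-\|P_lA_\mu\|_F\big)^2\\
&\le CK^2\sum_{l=0}^J\Big[L_p+\eta_l^2d_l+R^2\eta_l^2\big(Y_l^2+Y_l'^2\big)\Big].
\end{aligned}$$

Take expectations, and use $J+1\le CL_n$, Lemma 2, (11) and (9). This gives

$$\widetilde{\mathbb E}(\|A_\mu\xi\|_2-\|A_\mu\|_F)^2\le\frac{C_2K^2}{R^2}\,\widetilde{\mathbb E}\|A_\mu\|_F^2+C_2K^2R^2(L_pL_n+D),$$

where we may assume $C_2\ge64$. Choose $R=\sqrt{C_2}\,K/\varepsilon$ and $C_1=C_2^2$. Since $\mu$ satisfies the inequality in (7) almost surely, comparing the two bounds yields $D\ge u$. ∎

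## 5. Proof of Theorem 2

### 5.1 Necessity of the Second Logarithm

It suffices to treat $m=1$ and $p=k^2$. Further columns can be independent standard Gaussian vectors. Repeating every row $m$ times then multiplies $n$ and $\tau^2$ by $m$, and leaves $\Sigma$ and $\widehat\Sigma$ unchanged.

*The design.* Write $k=2^h$ and $n=kr$. For $a,b\in\mathbb F_2^h$, define the signed permutation matrix

$$O_{a,b}(s,s')=(-1)^{s^Tb}\,\mathbf 1\{s'=s+a\},\qquad s,s'\in\mathbb F_2^h.$$

These $k^2$ matrices are mutually orthogonal in the trace inner product. Let $G$ be a $k\times r$ standard Gaussian matrix, and let column $(a,b)$ of $X$ be $\operatorname{vec}(O_{a,b}G)$. Every column is $\mathcal N(0,I_n)$, and $\Sigma=I$.

*Sparse test vectors.* Let $Q$ be an alternating $h\times h$ matrix over $\mathbb F_2$, that is, a symmetric matrix with zero diagonal. Put

$$f_Q(s)=\sum_{i<j}Q_{ij}s_is_j,\qquad\phi_Q(s)=k^{-1/2}(-1)^{f_Q(s)}.$$

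The identity $f_Q(s)+f_Q(s+a)=f_Q(a)+s^TQa$ gives

$$k\,\phi_Q\phi_Q^T=\sum_a(-1)^{f_Q(a)}O_{a,Qa}.$$

Hence there is a vector $v_Q$, with $k$ entries equal to $\pm1$ and the rest zero, such that

$$\frac{\|Xv_Q\|_2}{\sqrt n\,\|v_Q\|_2}=\frac{\|G^T\phi_Q\|_2}{\sqrt r}.\tag{12}$$

The same identity, applied to $Q+Q'$, gives

$$\langle\phi_Q,\phi_{Q'}\rangle^2\le2^{-h}|\ker(Q+Q')|=2^{-\operatorname{rank}(Q+Q')}.$$

An alternating matrix of rank at most $t=\lfloor h/4\rfloor$ has the form $U^TVU$, where $U$ is $t\times h$ and $V$ is alternating of order $t$. There are at most $2^{9h^2/32}$ such matrices, out of $2^{h(h-1)/2}$ in total. For large $h$, a greedy choice therefore yields a family of at least $2^{h^2/5}$ matrices whose pairwise sums have rank above $h/4$. Distinct members of the family satisfy $|\langle\phi_Q,\phi_{Q'}\rangle|\le2^{-h/8}$.

*Second moment.* Let $\mathsf N$ count the members of the family with $\|G^T\phi_Q\|_2\le\varepsilon\sqrt r$. Each member is counted with probability at least $(\varepsilon/3)^r$. Choose $c_\varepsilon$ so that $r\le h^2/(10\log_2(3/\varepsilon))$. Then $\mathbb E\mathsf N\ge2^{h^2/10}$.

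For distinct members, $G^T\phi_Q$ and $G^T\phi_{Q'}$ are standard Gaussian vectors with correlation $\varrho$, where $|\varrho|\le2^{-h/8}\le1/2$. On $\|x\|_2,\|y\|_2\le\sqrt r$, the ratio of their joint density to the product density is

$$(1-\varrho^2)^{-r/2}\exp\left(\frac{2\varrho\langle x,y\rangle-\varrho^2(\|x\|_2^2+\|y\|_2^2)}{2(1-\varrho^2)}\right)\le e^{2r|\varrho|}.$$

Chebyshev's inequality gives

$$\mathbb P[\mathsf N=0]\le2^{-h^2/10}+\exp(2r2^{-h/8})-1.$$

This tends to zero as $h\to\infty$. Together with (12), it proves part (a). ∎

### 5.2 Necessity of the Memory Parameter

Write $T=\lambda yy^T+T_0$, where $\lambda=\|T\|_{\rm op}$ and $y$ is a corresponding unit eigenvector. Note that $k\ge2$. Let $\Pi=I_k-\mathbf 1\mathbf 1^T/k$, and form the $n\times k$ block

$$\sqrt\lambda\,g\,y\mathbf 1^T+\sqrt{\frac{k}{k-1}}\;T_0^{1/2}G\,\Pi,$$

where $g$ and the entries of $G\in\mathbb R^{n\times k}$ are independent standard Gaussians. Every column has covariance $T$. The population Gram matrix of the block has eigenvalues $k\lambda/n\in[1,3/2]$ and $(1-\lambda/n)k/(k-1)\ge1/2$.

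The block maps $\mathbf 1/\sqrt k$ to a vector of length $\sqrt{k\lambda}\,|g|\le2\sqrt n\,|g|$. This is at most $\varepsilon\sqrt n$ with probability at least $\varepsilon/6$. Take $\lfloor p/k\rfloor$ independent blocks, and fill the remaining columns with independent $\mathcal N(0,T)$ vectors. This proves part (b). ∎

## 6. Proof of Theorem 3

Put $\kappa=k^{q/(q-2)}$. We use the identities

$$\kappa^{1/q}=k^{1/(q-2)}=\sqrt{\kappa/k},\qquad\sqrt{\kappa k}=\kappa^{(q-1)/q}.$$

### 6.1 The Upper Bound

Rescale so that $B=1$. In this subsection, $C$ may depend on $q$ and $\alpha$. Let $\mathcal V$ be the set of unit vectors in the union of the cones $\mathcal C(S;\alpha)$ with $|S|=k$. For constants $1\le a_1\le a_2$ to be chosen, put

$$b=a_1\kappa^{1/q},\qquad b'=a_2(p\kappa)^{1/q},\qquad\lambda=(1+\alpha)b\sqrt k=(1+\alpha)a_1\sqrt\kappa.$$

Split $X=X^{(1)}+X^{(2)}+X^{(3)}$, and likewise $Z$, according to whether the magnitude of an entry lies in $[0,b]$, $(b,b']$ or $(b',\infty)$. For $x\in\mathbb R^n$, define

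$$\Psi(x)=\Big(\frac1n\sum_{i=1}^n\min\{x_i^2,\lambda^2\}\Big)^{1/2}.$$

This function is even and subadditive. By (2), the entries of $X^{(1)}v$ are bounded by $\lambda$ for $v\in\mathcal V$. Hence

$$\frac{\|Xv\|_2}{\sqrt n}\ge\Psi(Xv)\ge\frac{\|X^{(1)}v\|_2}{\sqrt n}-\Psi(X^{(2)}v)-\Psi(X^{(3)}v).\tag{13}$$

*Small entries.* We have $\mathbb E[Z_j^2\mathbf 1\{|Z_j|>b\}]\le b^{2-q}=a_1^{2-q}/k$. By (2), we can choose $a_1$ so that $\langle Z-Z^{(1)},v\rangle$ and $\langle Z^{(2)},v\rangle$ have $L^2$-norm at most $\gamma/100$ for all $v\in\mathcal V$.

Since $p\ge k^{1+\eta}$, the ratio $N_q(k,p)/\kappa$ is at least a fixed positive power of $p$. Thus $\kappa L_pL_n/n$ is as small as we wish when $C_0$ is large. By Corollary 2, the first term on the right of (13) is at least $0.32\gamma$ on $\mathcal V$, with probability at least $1-\delta/3$.

*Large entries.* A row of $X^{(3)}$ is nonzero with probability at most $p/b'^q$. Therefore

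$$\mathbb E\sup_{v\in\mathcal V}\Psi(X^{(3)}v)^2\le\lambda^2p/b'^q\le Ca_1^2/a_2^q.\tag{14}$$

*Intermediate entries.* Let $U=\sum_i\epsilon_iX_i^{(2)}$, where the $\epsilon_i$ are independent signs. Let $\|U\|_{(k)}$ be the Euclidean norm of the $k$ coordinates of $U$ that are largest in magnitude. By (2), $|\langle U,v\rangle|\le(2+\alpha)\|U\|_{(k)}$ on $\mathcal V$. The map $t\mapsto\min\{t^2,\lambda^2\}$ is $2\lambda$-Lipschitz, so symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$E:=\mathbb E\sup_{v\in\mathcal V}\big|\Psi(X^{(2)}v)^2-\mathbb E\Psi(X^{(2)}v)^2\big|\le\frac{C\lambda}{n}\,\mathbb E\|U\|_{(k)}.$$

We bound $E$ in two ways, using $\operatorname{Var}U_j\le n/k$.

First, let $t_0=C\big(\sqrt{nL_p/k}+(np/k)^{1/q}\big)$. Integrating the tail bound in Fact 5 gives

$$\mathbb E\|U\|_{(k)}^2\le kt_0^2+\sum_j\mathbb E(U_j^2-t_0^2)_+\le kt_0^2+Cnp\,t_0^{2-q}+Cn/k\le Ckt_0^2.$$

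Consequently,

$$E\le Ca_1\left[\sqrt{\frac{\kappa L_p}{n}}+\left(\frac{\kappa\,(p/k)^{1/(q-1)}}{n}\right)^{(q-1)/q}\right].\tag{15}$$

Second, the summands of $U_j$ are centered and bounded by $b'$. With $\theta=L_p/(qb')$, Bennett's bound on the moment generating function gives $\log\mathbb Ee^{\pm\theta U_j}\le n(2p)^{1/q}/(kb'^2)$. It follows that $\mathbb E\|U\|_\infty\le C\big(b'+np^{1/q}/(kb')\big)$. Since $\|U\|_{(k)}\le\sqrt k\|U\|_\infty$,

$$E\le Ca_1\left[\frac{a_2\,\kappa\,p^{1/q}}{n}+\frac1{a_2}\right].\tag{16}$$

Choose $a_2$ large, and then $C_0$ large. This makes (14), and at least one of (15) and (16), as small as we wish. Recall that $\mathbb E\Psi(X^{(2)}v)^2\le(\gamma/100)^2$. By Markov's inequality, with probability at least $1-2\delta/3$, the last two terms of (13) are each at most $\gamma/50$ on $\mathcal V$. Since $0.32-0.04>1/4$, part (a) follows. ∎

### 6.2 The Lower Bound

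We make one sparse direction visible only in rare rows, and give those rows spikes that can cancel it. Let $\varepsilon_0=\varepsilon/4$ and $r=10n/\kappa$. Call a row *rare* if an indicator $\chi\sim\mathrm{Bernoulli}(1/\kappa)$ equals one. Below, the $g_j$ are standard Gaussians, the $\epsilon_j$ are random signs, and all of these variables are independent.

For $j\le k$, put

$$Z_j=g_j-\frac1k\sum_{i\le k}g_i+\chi\,\epsilon_1\,\kappa^{1/q}.$$

Since $\kappa^{2/q-1}=1/k$, these coordinates have identity covariance. Their $L^q$-norms are at most $\sqrt q+1$. Let $v_0$ be the unit vector that is constant and positive on $\{1,\dots,k\}$ and zero elsewhere. Then $\langle Z,v_0\rangle=\chi\epsilon_1\sqrt\kappa$. With probability at least $9/10$, the sample contains at most $r$ rare rows.

If $r<1$, take $Z_j=g_j$ for $j>k$. Then $Xv_0=0$ with probability at least $9/10$, and we are done.

If $r\ge1$, put

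$$b=r\kappa^{1/q}/\varepsilon_0,\qquad d=\lceil k/r\rceil,\qquad M=\lceil(r/\varepsilon_0)^q\rceil.$$

For small enough $c_0$, the hypothesis on $n$ gives

$$dM\le2\varepsilon_0^{-q}(r^q+kr^{q-1})\le p/2.$$

We can therefore choose $M$ disjoint groups of $d$ coordinates outside $\{1,\dots,k\}$. Each row independently selects one group uniformly at random. For $j$ in one of the groups, put

$$Z_j=\sqrt{1-\frac{b^2}{\kappa M}}\;g_j+b\,\epsilon_j\,\chi\,\mathbf 1\{\text{the group of }j\text{ is selected}\}.$$

For the remaining coordinates, put $Z_j=g_j$. Since $b\ge1$ and $b^q\le\kappa M$, the vector $Z$ is well defined. It is centered, has $\Sigma=I$, and satisfies the stated moment bound.

Given at most $r$ rare rows, they select distinct groups except with probability $r^2/(2M)\le1/32$. On that event, define a vector $v_1$ as follows. On the group selected by each rare row, place coefficients of magnitude $\sqrt\kappa/(db)$, with signs chosen so that the spikes cancel that row's entry of $Xv_0$. Then

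$$\|v_1\|_1\le\frac{r\sqrt\kappa}{b}=\varepsilon_0\sqrt k,\qquad\|v_1\|_2^2\le\frac{r\kappa}{db^2}\le\varepsilon_0^2.$$

Thus $v=v_0+v_1$ lies in $\mathcal C(\{1,\dots,k\};1)$ and has $\|v\|_2\ge1$.

The vector $Xv$ consists only of the Gaussian part of $Xv_1$, and $v_1$ is independent of the Gaussian variables. Its squared norm has conditional mean at most $n\varepsilon_0^2$, so it is at most $n\varepsilon^2$ with conditional probability at least $15/16$. The three exceptional probabilities sum to less than $1/2$. ∎

## 7. Conclusion

For Gaussian designs, the passage from the population RE condition to the sample RE condition can be controlled by the memory of one covariate at a time, whatever the joint dependence. When $p\ge k^2$ and $p$ and $\tau$ are polynomial in $k$, the worst-case price of this freedom is exactly one additional logarithm. For i.i.d. rows with $p\ge k^{1+\eta}$, marginal moments likewise determine the worst-case sample size up to constants.

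These are worst-case results. Theorem 1 does not recover the single logarithm in (1) for i.i.d. Gaussian rows, and we do not prove the rate $k\log p$ for random Toeplitz matrices. It would be useful to find a parameter of the joint covariance that decides when the second logarithm can be removed. Theorem 3 also leaves open the logarithmic factors when $p=k^{1+o(1)}$.

## Appendix. Standard Facts

**Fact 1** (Rudelson and Vershynin, 2013, Theorem 2.1). If the coordinates of $\xi$ are independent with mean zero, variance one and sub-Gaussian norm at most $K_0$, then (3) holds with $K=CK_0^2$.

**Fact 2** (Generic chaining and the majorizing measure theorem; Vershynin, 2018, Sections 8.5 and 8.6). Suppose that $\langle t,\xi\rangle$ has sub-Gaussian norm at most $CK\|t\|_2$ for all $t$. This follows from (3) by taking $M=t^T$. Let $T$ be a bounded set containing $0$, and let $g$ be a standard Gaussian vector. For every $s\ge0$, with probability at least $1-2e^{-s^2}$,

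$$\sup_{t\in T}|\langle t,\xi\rangle|\le CK\Big(\mathbb E\sup_{t\in T}\langle t,g\rangle+s\sup_{t\in T}\|t\|_2\Big).$$

**Fact 3** (Uniform smoothness of Schatten norms; Ball et al., 1994). For $r\ge2$, fixed matrices $M_t$ and independent signs $\epsilon_t$,

$$\mathbb E\Big\|\sum_t\epsilon_tM_t\Big\|_{S_r}^2\le(r-1)\sum_t\|M_t\|_{S_r}^2.$$

**Fact 4** (Donsker–Varadhan inequality). For probability measures $P,Q$ and a nonnegative function $f$, we have $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.

**Fact 5** (Fuk–Nagaev inequality; Nagaev, 1979). Let $q>2$, and let $Y_i$ be independent centered variables with $\sum_i\mathbb EY_i^2\le\sigma^2$. For all $t>0$,

$$\mathbb P\Big[\Big|\sum_iY_i\Big|>t\Big]\le C_q\,t^{-q}\sum_i\mathbb E|Y_i|^q+2\exp(-c_qt^2/\sigma^2).$$
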